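# How Many Categories Does It Take to Mask a Common Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that data come from $K$ categories, each following a Gaussian graphical model, and that all categories have the same graph. We ask how large $K$ must be before this graph stops restricting the pooled covariance matrix. We answer the question exactly for every tree on $p$ nodes. There are three thresholds. At the first, the last equality constraint disappears and the pooled matrices occupy a set of positive measure. At the second, almost every covariance matrix is a pooled matrix. At the third, which equals $p$, every covariance matrix is. The first two depend only on the sizes of the branches at a centroid of the tree. They are never below $p/2$, although counting parameters suggests $p/4$. For a star they reduce to the Ledermann and Guttman bounds of factor analysis. We also show that, for reaching almost every matrix, a free choice of a different tree in each category does no better than one fixed chain, and we find the exact threshold for nearest neighbor graphs on a line.

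KEY WORDS: Canonical correlation, factor analysis, graphical models, heterogeneous data, pooled covariance matrix, secant variety.

## 1 Introduction

A Gaussian graphical model prescribes zeros in the inverse of a covariance matrix, one for each missing edge of a graph (Lauritzen, 1996). Such models are not closed under averaging. When a population consists of several categories, the pooled covariance matrix usually has a dense inverse, even if every category has the same sparse graph.

Guo et al. (2011) argued that a single fitted model hides the differences between categories, and proposed to estimate the category models jointly. Their approach has been developed by Danaher et al. (2014), Ma and Michailidis (2016) and Ren et al. (2016), among others. In the opposite direction, Zhang et al. (2021) showed that the pooled sample can recover a shared graph. They require the average covariance matrix to be close to that of one sparse model. Sums of structured covariance matrices also appear in Janzamin and Anandkumar (2014), who separate one matrix with a sparse inverse from one sparse matrix, and as the second moments of mixtures of trees (Meilă and Jordan, 2000).

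We ask what the common graph alone implies about the pooled covariance matrix. For small $K$ it implies polynomial equations. For larger $K$ it may imply only inequalities, and eventually it implies nothing that data could contradict. The problem is to locate these transitions.

To our knowledge the answer was available only for the star, where the problem is factor analysis in another form. The factor model with $r$ factors and $q$ variables has positive measure exactly when $(q-r)(q-r+1)/2\le q$ (Ledermann, 1937; Shapiro, 1982; Drton et al., 2007). It needs $r=q-1$ factors to cover almost every covariance matrix (Reiersøl, 1941; Guttman, 1958; Shapiro, 1982). For the chain, dropping positive definiteness of the summands leads to a minimal rank completion problem of the kind solved by Woerdeman (1989), but such completions need not correspond to probability models.

We determine both transitions for every tree. This covers the chain used in the simulations of Guo et al. (2011), as well as scale-free trees. Counting parameters gives the wrong answer by a factor of about two to four. The correct answer comes from placing the pooled model between two simpler models and showing that these have the same thresholds.

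Section 2 defines the pooled model and the two comparison models. Section 3 states the thresholds, and Section 4 evaluates them on several networks. Proofs are in the Appendix.

## 2 Methodology

For a graph $G$ on $p\ge2$ nodes, let $\mathcal M(G)$ be the set of positive definite matrices whose inverse has nonzero off-diagonal entries exactly on the edges of $G$. Categories with covariance matrices $\Sigma^{(k)}$ and proportions $\pi_k>0$ have pooled covariance matrix $\sum_k\pi_k\Sigma^{(k)}$. Since $\mathcal M(G)$ is a cone, the proportions can be absorbed. The *pooled model* is therefore

$$\mathcal P_K(G)=\{\Sigma^{(1)}+\cdots+\Sigma^{(K)}:\ \Sigma^{(k)}\in\mathcal M(G)\}.$$

Measure always means Lebesgue measure. We use standard facts about the dimension of semialgebraic sets (Bochnak et al., 1998). In particular, $\mathcal P_K(G)$ is semialgebraic, so it differs from its closure $\overline{\mathcal P}_K(G)$ by a null set.

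### 2.1 Two Comparison Models

Let $T$ be a tree. Fix a *centroid* $o$, that is, a node whose removal leaves components with at most $p/2$ nodes each. Every tree has one. Call these components $V_1,\ldots,V_t$ the *branches*, and let $p_1\ge\cdots\ge p_t$ be their sizes. Thus

$$p_1+\cdots+p_t=p-1,\qquad 2p_1\le p. \tag{1}$$

Set $p_i=0$ for $i>t$, and let $\Pi_i$ be the coordinate projection onto $V_i$. A symmetric matrix $D$ is *block diagonal* if $D=\sum_i\Pi_iD\Pi_i$; in particular, its row $o$ is zero.

The outer comparison model is a multiple-battery factor model (Browne, 1980):

$$\mathcal F_K=\{WW^{\mathsf T}+D:\ W\in\mathbb R^{p\times K},\ D\succeq0\text{ block diagonal}\}.$$

The inner comparison model $\mathcal B_K$ is the set of values of the polynomial map

$$\Phi(w,\lambda)=\sum_{k=1}^K\Big(w_kw_k^{\mathsf T}+\sum_{i=1}^t\lambda_{ik}\,\Pi_iw_kw_k^{\mathsf T}\Pi_i\Big)$$

over $w_k\in\mathbb R^p$ and $\lambda_{ik}\ge0$.

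**Lemma 1** $\ \mathcal B_K\subseteq\overline{\mathcal P}_K(T)\subseteq\mathcal F_K$.

Both comparison models ignore the shape of the branches. They are in general different sets, but we shall see that they acquire positive measure at the same $K$, and full measure at the same $K$.

### 2.2 The Rank Condition

Write $x_+=\max(x,0)$ and

$$c_m(x)=\sum_{j=0}^{m-1}(x-j)_+ .$$

This is the dimension of the set of symmetric $x\times x$ matrices of rank at most $m$. For an integer $s$, consider the condition

$$c_{2m}(s)\le\sum_i c_m(p_i)\qquad\text{for all integers }1\le m\le s-p_1. \tag{C}$$

It holds vacuously when $s\le p_1$.

**Lemma 2** *Let $s\ge p_1\ge p_2\ge\cdots\ge p_t\ge0$ be any integers.*

*(a) If (C) fails, then for any subspaces $P_i\subseteq\mathbb R^s$ with $\dim P_i\le p_i$, some nonzero quadratic form vanishes on every $P_i$.*

*(b) If (C) holds, then for almost all matrices $Y_i\in\mathbb R^{s\times p_i}$, no nonzero symmetric $Q$ satisfies $Y_i^{\mathsf T}QY_i=0$ for every $i$.*

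Quadrics through generic subspaces were counted by Carlini et al. (2012). Lemma 2 puts the vanishing case in the form we need, and we include a short independent proof. Part (a) will show that the outer model is a null set when (C) fails with $s=p-K$. The main step is the converse for the much smaller inner model.

**Lemma 3** *Suppose that (1) holds and that (C) holds with $s=p-K$. Then the differential of $\Phi$ is surjective at almost every $(w,\lambda)\in\mathbb R^{pK}\times\mathbb R^{tK}$.*

## 3 Threshold Properties

Throughout Theorems 1–3, $T$ is any tree on $p\ge2$ nodes and $K\ge1$.

**Theorem 1** *(Positive measure) The set $\mathcal P_K(T)$ has positive measure if and only if*

$$c_{2m}(p-K)\le\sum_{i=1}^t c_m(p_i)\qquad\text{for all integers }1\le m\le p-K-p_1 .$$

**Theorem 2** *(Full measure) The set $\mathcal P_K(T)$ contains almost every positive definite matrix if and only if $K\ge p-p_1$. For smaller $K$, there are matrices arbitrarily close to the identity that lie outside its closure.*

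**Theorem 3** *(All matrices) The set $\mathcal P_K(T)$ contains every positive definite matrix if and only if $K\ge p$. For smaller $K$, it contains no diagonal matrix.*

Thus the pooled model has positive measure when the inequalities of Theorem 1 are satisfied, and full measure when there are none left to satisfy. By Theorem 3, pooling fewer than $p$ categories can never cancel all the links exactly.

Let $K_0(T)$ be the least $K$ allowed by Theorem 1, and let $K_1(T)=p-p_1$. The inequality with $m=1$ reads $2(p-K)-1\le p-1$. If that inequality is absent, then $p-K\le p_1\le p/2$. Hence

$$\lceil p/2\rceil\le K_0(T)\le K_1(T)\le p-1. \tag{2}$$

Each category has $2p-1$ parameters, so about $p/4$ categories already have as many parameters as a general covariance matrix. By (2), polynomial equations on the pooled matrix survive for at least about twice as long.

Next we allow the categories to have different graphs, chosen to suit the matrix being represented.

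**Theorem 4** *(Different trees) Almost every positive definite matrix is a sum of $K$ covariance matrices, each Markov with respect to some tree, if and only if $K\ge p/2$.*

One fixed chain attains this bound. The construction for the chain also extends to wider bands. Let $G_b$ be the graph on $1,\ldots,p$ that joins nodes at distance at most $b$, where $1\le b<p$.

**Theorem 5** *(Bands) If $p\le(2K-1)b+1$, then $\mathcal P_K(G_b)$ contains almost every positive definite matrix. Otherwise it is a null set.*

These results determine when a common structure can be tested. Consider independent observations from $N(0,S)$. This is the exact law when each observation is a sum of independent Gaussian contributions from the categories.

**Corollary 1** *Consider testing $S\in\mathcal P_K(T)$ at level $\alpha\in(0,1)$, with $p$ fixed.*

*(a) If $K<K_0(T)$, some test is consistent against almost every $S$.*

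*(b) If $K_0(T)\le K<K_1(T)$, some test is consistent on a nonempty open set of alternatives, and the null hypothesis also contains a nonempty open set.*

*(c) If $K\ge K_1(T)$, every test has power at most $\alpha$, at every $S$ and every sample size.*

The sufficiency parts of Theorems 1 and 2 remain true if each category has individual links in addition to $T$, because adding edges enlarges the closure of the model. We impose no eigenvalue bounds on the categories, and our constructions use nearly singular summands. The thresholds for general graphs with cycles remain open.

## 4 Numerical Evaluation

We evaluate the thresholds on three families of networks. All values are obtained from the theorems; none is simulated.

**Example 1: Chains and Trees of Small Degree**

Suppose the centroid has degree $t\le4$, and let $2s\le p$. For every $j\ge0$,

$$(s-2j)_++(s-2j-1)_+=(2s-4j-1)_+\le(p-1-4j)_+\le\sum_i(p_i-j)_+ .$$

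Summing over $j<m$ gives (C), so $K_0=\lceil p/2\rceil$. For the chain, $K_1=\lceil p/2\rceil$ as well, and the pooled model jumps from measure zero to full measure. For four equal branches, $K_1$ is about $3p/4$.

**Example 2: Nearest Neighbors on a Line**

By Theorem 5, the same jump occurs for $G_b$ at $K=\lceil(p+b-1)/(2b)\rceil$. For fixed $b$ and large $p$, counting parameters would predict about $p/(2b+2)$.

**Example 3: Trees with a Hub**

Let the centroid have $t\ge4$ branches of equal size $q$. Then (C) is equivalent to

$$s(s+1)\le t\,q(q+1). \tag{3}$$

To see this, let $g(m)=t\,c_m(q)-c_{2m}(s)$. Under (3), $g(m)\ge0$ for $m\ge q$. Also $g(0)=0$, and $g$ is concave on $\{0,\ldots,q\}$ because its second differences there are at most $4-t$. Hence $g\ge0$. If (3) fails, then $s>2q$, and $m=\lceil s/2\rceil$ violates (C).

For large $q$ this gives $K_0\approx(1-t^{-1/2})p$ and $K_1\approx(1-t^{-1})p$. For $q=1$ the tree is a star, and we recover the two classical bounds for $K-1$ factors and $p-1$ variables.

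Table 1: Thresholds for $p=100$. "Count" is the least $K$ for which the categories have at least $p(p+1)/2$ parameters in total.

| Common graph | Count | Positive measure | Full measure |
|---|---|---|---|
| Chain | 26 | 50 | 50 |
| Tree, 3 branches of size 33 | 26 | 50 | 67 |
| Tree, 9 branches of size 11 | 26 | 67 | 89 |
| Tree, 33 branches of size 3 | 26 | 81 | 97 |
| Star | 26 | 87 | 99 |
| Band, $b=2$ | 18 | 26 | 26 |
| Band, $b=5$ | 9 | 11 | 11 |

## Appendix

**Proof of Lemma 1.** The elements of $\mathcal M(T)$ are the matrices

$$\sigma_{jj'}=d_jd_{j'}\prod_{e\in\operatorname{path}(j,j')}\rho_e \tag{4}$$

with $d_j\ne0$ and $0<|\rho_e|<1$. Since $d_j^2=\sigma_{jj}$, the closure of $\mathcal M(T)$ consists of the matrices (4) with $d_j\in\mathbb R$ and $|\rho_e|\le1$.

Take $\rho_e=1$ inside the branches and $\rho_e=(1+\lambda_i)^{-1/2}$ on the edge from $o$ to $V_i$. For a vector $w$, take $d_o=w(o)$ and $d_j=(1+\lambda_i)^{1/2}w(j)$ for $j\in V_i$. Then (4) equals $ww^{\mathsf T}+\sum_i\lambda_i\Pi_iww^{\mathsf T}\Pi_i$. This proves the first inclusion.

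The branches are conditionally independent given variable $o$. So each element of $\mathcal M(T)$ is a positive semidefinite matrix of rank one plus a positive semidefinite block diagonal matrix. Thus $\mathcal P_K(T)\subseteq\mathcal F_K$. The set $\mathcal F_K$ is closed, because a bound on $WW^{\mathsf T}+D$ bounds both $W$ and $D$. □

The next two lemmas are used more than once. The first is canonical correlation analysis (Hotelling, 1936).

**Lemma 4** *If (1) holds and $K\ge p-p_1$, then $\mathcal B_K$ contains almost every positive definite matrix.*

*Proof.* Partition $S$ according to $V_1$ and its complement. For almost every $S$, the block $S_{12}$ has rank $p_1$. The singular value decomposition of $S_{11}^{-1/2}S_{12}S_{22}^{-1/2}$ gives

$$S_{11}=\sum_{k\le p_1}u_ku_k^{\mathsf T},\qquad S_{12}=\sum_{k\le p_1}\rho_ku_kv_k^{\mathsf T},\qquad S_{22}=\sum_{k\le p-p_1}v_kv_k^{\mathsf T},$$

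with $0<\rho_k<1$. For $k\le p_1$, take $w_k=(\rho_ku_k,v_k)$ and $\lambda_{1k}=\rho_k^{-2}-1$. For $p_1<k\le p-p_1$, take $w_k=(0,v_k)$. Set all other parameters to zero. Then $\Phi(w,\lambda)=S$. □

**Lemma 5** *Let $Q$ be a symmetric $N\times N$ matrix of rank $r\ge1$, and let $m=\lceil r/2\rceil$. Then $\{Y\in\mathbb R^{N\times q}:Y^{\mathsf T}QY=0\}$ has codimension at least $c_m(q)$.*

*Proof.* Coordinates in the kernel of $Q$ are unrestricted, so assume $N=r$. A solution $Y$ has rank $h\le\min(q,\lfloor r/2\rfloor)$. Let $Y_0$ consist of $h$ independent columns. Since $QY_0$ has full column rank, $Y_0^{\mathsf T}QY_0=0$ is a system of $h(h+1)/2$ equations with independent differentials. The other columns lie in the span of $Y_0$. So the solutions of rank $h$ have codimension at least

$$(q-h)(r-h)+h(h+1)/2.$$

Passing from $h-1$ to $h$ changes this expression by $3h-q-r-1<0$. Its minimum is therefore at $h=\min(q,\lfloor r/2\rfloor)$. The value there is $q(q+1)/2$ if $q\le\lfloor r/2\rfloor$. Otherwise it is $mq-m(m-1)/2$, for either parity of $r$. In both cases it equals $c_m(q)$. □

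We also record a reduction. Since $c_m(x)-c_m(x-1)=\min(m,x)$ for $x\ge1$, the following holds.

> **(R)** Suppose $p_1+p_2>s$ and $1\le m\le s-p_1$. Then $m<p_2\le p_1$ and $2m\le s$. Hence lowering each of $s,p_1,p_2$ by one lowers both sides of the $m$-th inequality in (C) by $2m$.

**Proof of Lemma 2.** (a) We use induction on $s$. Enlarge the subspaces so that $\dim P_i=p_i$. Put $a=s-p_1$ and $\langle x\rangle=x_+(x_++1)/2$, so that $c_m(x)=\langle x\rangle-\langle x-m\rangle$. Define

$$f(m)=\langle s-2m\rangle-\sum_i\langle p_i-m\rangle .$$

Failure of (C) means that $f(m)<f(0)$ for some $1\le m\le a$.

The forms vanishing on $P_1$ make up a space of dimension $\langle s\rangle-\langle p_1\rangle$. Each other $P_i$ meets $P_1$ in dimension at least $p_i-a$, so it imposes at most $\langle p_i\rangle-\langle p_i-a\rangle$ further conditions. Since $s-2a=p_1-a$, the forms vanishing on every $P_i$ have dimension at least

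$$f(0)+\sum_{i\ge2}\langle p_i-a\rangle=f(0)-f(a).$$

We are done if $f(a)<f(0)$, so assume $f(a)\ge f(0)$. Let $m$ be the smallest minimizer of $f$ on $\{0,\ldots,a\}$. Then $1\le m<a$ and $f(m)<f(0)$.

We claim that $p_1+p_2>s$. Otherwise $f(a)=0$, and so $f(m)<0$. The choice of $m$ gives

$$0<f(m-1)-2f(m)+f(m+1)\le4-\#\{i:p_i\ge m\}.$$

Thus $p_i<m$ for $i\ge4$. Let $x\ge y\ge z$ be the numbers $(p_i-m)_+$ for $i=1,2,3$. Here $x>0$, since $f(m)<0$. We have $x+y\le s-2m$: this follows from $p_1+p_2\le s$ if $y>0$, and from $m\le a$ if $y=0$. Therefore

$$\langle s-2m\rangle\ge\langle x+y\rangle=\langle x\rangle+\langle y\rangle+xy\ge\langle x\rangle+\langle y\rangle+\langle z\rangle .$$

This says $f(m)\ge0$, a contradiction, and the claim follows.

Consequently $P_1\cap P_2$ contains a line. Pass to the quotient by this line, which lowers each of $s,p_1,p_2$ by one. By (R), the $m$-th inequality still fails. It is still within the range of (C), because $m\le(s-1)-p_1$. The induction hypothesis gives a nonzero form on the quotient, and we pull it back to $\mathbb R^s$.

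(b) We may assume that $Y_1$ has rank $p_1$. A nonzero solution $Q$ then has rank $r\le2(s-p_1)$, so $m=\lceil r/2\rceil$ is within the range of (C). Let $N=s\sum_ip_i$ be the dimension of the space of tuples $(Y_i)$. By Lemma 5, the solution pairs $(Q,(Y_i))$ with $\operatorname{rank}Q=r$ have dimension at most

$$c_r(s)+N-\sum_ic_m(p_i)\le N .$$

Every nonempty fiber over $(Y_i)$ has dimension at least one, since $Q$ can be rescaled. So the tuples that admit a solution have dimension less than $N$. □

**Proof of Lemma 3.** A symmetric matrix $Q$ is orthogonal to the range of the differential of $\Phi$ exactly when

$$\Big(Q+\sum_i\lambda_{ik}\Pi_iQ\Pi_i\Big)w_k=0,\qquad w_k^{\mathsf T}\Pi_iQ\Pi_iw_k=0\qquad\text{for all }i,k. \tag{5}$$

This is a linear system in $Q$ whose coefficients are polynomials in $(w,\lambda)$. It therefore suffices to find one point at which it forces $Q=0$.

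As in the derivation of (2), conditions (1) and (C) give $2s\le p$. Hence $s\le K$, $p\le2K$ and $p_1\le K$. We use induction on $p$ and distinguish three cases. Only the second uses the induction hypothesis.

*Case 1: $s\le p_1$.* By Lemma 4, the image of $\Phi$ has positive measure. By Sard's theorem, its differential is surjective somewhere.

*Case 2: $p_1<s<p_1+p_2$.* Here $p_2\ge2$. Choose $x\in V_1$ and $y\in V_2$, and let $V'$ consist of the other $p-2$ nodes. The new branch sizes satisfy (1) with $p-2$ in place of $p$; for $i\ge3$ this follows from $p\ge1+3p_3$. By (R), they satisfy (C) with $s-1=(p-2)-(K-1)$.

Take $w_1,\ldots,w_{K-1}$ supported on $V'$. By induction, for almost every choice of these vectors and their $\lambda_{ik}$, system (5) forces $Q_{V'V'}=0$.

Take $w_K=e_x+e_y$ and $\lambda_{iK}=0$. The equations for $k=K$ give $Q_{xx}=Q_{yy}=Q_{xy}=0$ and $Q_{V'x}=-Q_{V'y}$. Write $v=Q_{V'x}$. Rows $x$ and $y$ of the equations for $k<K$ say that $v$ is orthogonal to

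$$(I+\lambda_{1k}\Pi_1)w_k\quad\text{and}\quad(I+\lambda_{2k}\Pi_2)w_k,\qquad k<K. \tag{6}$$

It remains to show that these vectors span $\mathbb R^{V'}$ for one choice of the parameters, since they then do so for almost every choice.

Divide $V'$ into three groups: $V_1\setminus\{x\}$, $V_2\setminus\{y\}$, and the rest. Each group has at most $K-1$ nodes, because $p_1\le K$ and $p-p_1-p_2<p-s=K$. Together they have at most $2(K-1)$ nodes. List the nodes group by group, and deal them cyclically into $K-1$ sets. Each set receives at most two nodes, never two from the same group.

Let $w_k$ be the indicator of the $k$-th set, and let $\lambda_{1k}=\lambda_{2k}=1$. On a set with two nodes, the vectors (6) are two different members of $\{(2,1),(1,2),(1,1)\}$, so they are independent. On a set with one node they are nonzero. They therefore span $\mathbb R^{V'}$, which gives $v=0$ and $Q=0$.

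*Case 3: $p_1+p_2\le s$.* For $W\in\mathbb R^{p\times K}$, let $W_i$ be its rows in $V_i$, and define

$$\mathcal R(W)=\{B\text{ block diagonal}:W^{\mathsf T}BW=0\}.$$

We first show that almost every $W$ has the following properties.

1. $W$ has rank $K$, and each $W_i$ has rank $p_i$.
2. If $Q$ is symmetric, $QW=0$, and $\Pi_iQ\Pi_i=0$ for all $i$, then $Q=0$.
3. $\dim\mathcal R(W)\le K$.

Property 1 is clear. For property 2, choose $Y\in\mathbb R^{s\times p}$ of rank $s$ whose column blocks $Y_i$ satisfy Lemma 2(b), and let the columns of $W$ span $\ker Y$. Then $QW=0$ gives $Q=Y^{\mathsf T}Q'Y$ with $Q'$ symmetric, and $Y_i^{\mathsf T}Q'Y_i=0$ gives $Q'=0$. So property 2 holds for one $W$. Being a rank condition, it holds for almost all $W$.

For property 3, let $W$ have property 1, and let $0\ne B\in\mathcal R(W)$ have blocks $B_i$ of ranks $r_i$. Put $u=\frac12\sum_ir_i$ and $m=\lceil u\rceil$, so that $u\le m\le K$. The matrices $W_i^{\mathsf T}B_iW_i$ have ranks $r_i$ and sum to zero. Hence $r_i\le u$ for every $i$. With $\|r\|^2=\sum_ir_i^2$, we claim that

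$$\sum_ir_ip_i-\tfrac12\|r\|^2\le uK-\tfrac12u^2 . \tag{7}$$

If $\|r\|\ge u$, this follows from

$$\sum_ir_ip_i\le r_1p_1+(2u-r_1)p_2\le u(p_1+p_2)\le uK.$$

Suppose instead that $\|r\|<u$. We have $\sum_ip_i^2\le K^2$. Indeed, if $p_1\le K/2$, the sum is at most $2Kp_1$. If $p_1>K/2$, it is at most

$$p_1^2+(K-p_1)(2K-p_1)=K^2+(K-p_1)(K-2p_1)\le K^2 .$$

By the Cauchy–Schwarz inequality, the left side of (7) is at most $\|r\|K-\frac12\|r\|^2$. The function $z\mapsto zK-z^2/2$ increases on $[0,K]$, so (7) follows.

Using (7) and the same monotonicity,

$$\sum_ic_{r_i}(p_i)=\sum_ir_ip_i-\tfrac12\|r\|^2+u\le mK-\tfrac12m^2+K\le c_m(K)+K.$$

By Lemma 5, the pairs $(B,W)$ with these ranks and with $W^{\mathsf T}BW=0$ have dimension at most

$$\sum_ic_{r_i}(p_i)+pK-c_m(K)\le pK+K.$$

There are finitely many rank vectors. So the fiber over almost every $W$ has dimension at most $K$, which is property 3.

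Now fix $W$ with all three properties. They, and $\mathcal R(W)$ itself, depend only on the column space $E$ of $W$. By property 1, every nonzero block diagonal $B$ has an index $i$ for which $w\mapsto w^{\mathsf T}\Pi_iB\Pi_iw$ is not identically zero on $E$. We can therefore choose a basis $w_1,\ldots,w_K$ of $E$, one vector at a time, so that the conditions

$$w_k^{\mathsf T}\Pi_iB\Pi_iw_k=0\quad\text{for all }i \tag{8}$$

strictly shrink the surviving subspace of $\mathcal R(W)$ at each step, until it is zero. By property 3, only $B=0$ survives all $K$ steps.

Use this basis as the columns of $W$, and set $\lambda_{ik}=k$. Let $Q$ solve (5), and put $B=\sum_i\Pi_iQ\Pi_i$. Then (8) holds and $Qw_k=-kBw_k$. Symmetry of $Q$ gives $(k-l)\,w_l^{\mathsf T}Bw_k=0$, and (8) gives $w_k^{\mathsf T}Bw_k=0$. Thus $B\in\mathcal R(W)$, and so $B=0$. Then $QW=0$, and property 2 gives $Q=0$. □

**Proof of Theorem 1.** Put $s=p-K$. If (C) holds, Lemma 3 gives a point with all $\lambda_{ik}>0$ at which $\Phi$ is a submersion. So $\mathcal B_K$ has nonempty interior, and Lemma 1 shows that $\mathcal P_K(T)$ has positive measure.

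Suppose (C) fails. Given any $W\in\mathbb R^{p\times K}$, choose $Y\in\mathbb R^{s\times p}$ of rank $s$ with $YW=0$. Apply Lemma 2(a) to the column spaces of the blocks $Y_i$, and call the resulting form $Q'$. Then $Q=Y^{\mathsf T}Q'Y$ is nonzero and satisfies $QW=0$ and $\Pi_iQ\Pi_i=0$ for all $i$. It is therefore orthogonal to the range of the differential of $(W,D)\mapsto WW^{\mathsf T}+D$, where $D$ runs over all block diagonal matrices. Every point of this map is critical. By Sard's theorem $\mathcal F_K$ is a null set, and Lemma 1 completes the proof. □

**Proof of Theorem 2.** Sufficiency follows from Lemmas 1 and 4.

For necessity we use a block version of Reiersøl's example of a matrix whose inverse has positive entries. Choose $U\in\mathbb R^{p\times p_1}$ such that each row block $U_i$ has full row rank, and let

$$S=(I+UU^{\mathsf T})^{-1}.$$

Shrinking $U$ brings $S$ arbitrarily close to the identity. Suppose that $S=WW^{\mathsf T}+D\in\mathcal F_K$.

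For every vector $x$ we have $x_i^{\mathsf T}D_ix_i\le x^{\mathsf T}Sx$, where $x_i$ and $D_i$ are the parts of $x$ and $D$ in $V_i$. Minimizing over the coordinates outside $V_i$ gives

$$D_i\preceq(I+U_iU_i^{\mathsf T})^{-1}\prec I .$$

Hence $I-D$ is invertible.

Let $W^{\mathsf T}z=0$ and $y=Sz$. Then $y=Dz=D(y+UU^{\mathsf T}y)$. If also $U^{\mathsf T}y=0$, then $y=Dy$, so $y=0$ and $z=0$. Thus $z\mapsto U^{\mathsf T}Sz$ maps $\ker W^{\mathsf T}$ injectively into $\mathbb R^{p_1}$, which gives $p-K\le p_1$.

For $K<p-p_1$, the matrix $S$ therefore lies outside the closed set $\mathcal F_K$. By Lemma 1, a neighborhood of $S$ misses $\overline{\mathcal P}_K(T)$. □

**Proof of Theorem 3.** Let $K\ge p$ and $S\succ0$. Let $R$ be the matrix (4) with all $d_j=1$ and all $\rho_e$ slightly below one. The entrywise quotient of $S$ by $R$ is positive definite, so it equals $WW^{\mathsf T}$ for some $p\times K$ matrix $W$. After multiplying $W$ on the right by a generic orthogonal matrix, we may assume that it has no zero entry. The entrywise products of $R$ with $w_kw_k^{\mathsf T}$, where $w_k$ are the columns of $W$, belong to $\mathcal M(T)$ and sum to $S$.

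Conversely, suppose that $\Sigma^{(1)},\ldots,\Sigma^{(K)}\in\mathcal M(T)$ have a diagonal sum. Root $T$ at $o$, and let $j\wedge j'$ be the last common ancestor of $j$ and $j'$. Put $a_{jk}=\sigma^{(k)}_{jo}\ne0$ and $\tau_k(v)=\sigma^{(k)}_{vv}/a_{vk}^2>0$. By (4),

$$\sum_k\tau_k(j\wedge j')\,a_{jk}a_{j'k}=\sum_k\sigma^{(k)}_{jj'}=0\qquad(j\ne j').$$

Consider the nonzero vectors $a_j\in\mathbb R^K$, and fix a node $v$. In the inner product with weights $\tau_k(v)$, the vector $a_v$ and the spans of the vectors in the subtrees of its children are mutually orthogonal. By induction from the leaves, the vectors in the subtree of $v$ are linearly independent. Taking $v=o$ gives $p\le K$. □

**Proof of Theorem 4.** Theorem 2 for the chain gives sufficiency.

For necessity, suppose that such sums are dense among the positive definite matrices. There are finitely many trees, and a bound on a sum of positive semidefinite matrices bounds each summand. So every $S\succeq0$ is a sum of $K$ matrices of the form (4), each for some tree, with $d_j\in\mathbb R$ and $|\rho_e|\le1$. Let $\mathbf 1$ be the vector of ones. If $S\mathbf 1=0$, then each summand $\Sigma$ satisfies $\mathbf 1^{\mathsf T}\Sigma\mathbf 1=0$.

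Fix the tree of one summand, the set of its edges with $|\rho_e|=1$, and their signs. Suppose these edges split the nodes into $h$ connected classes. The other $h-1$ edges have $|\rho_e|<1$. Then $\Sigma$ is the covariance matrix of $(d_j\varepsilon_j\xi_{[j]})_j$, where the $\varepsilon_j$ are fixed signs and $[j]$ is the class of $j$. The $h$ variables $\xi$ have a nonsingular covariance matrix, since each has an innovation of positive variance along the contracted tree.

Hence $\mathbf 1^{\mathsf T}\Sigma\mathbf 1=0$ forces $\sum_j\varepsilon_jd_j=0$ within each class. This leaves $(p-h)+(h-1)=p-1$ parameters.

The set $\{S\succeq0:S\mathbf 1=0\}$ is thus covered by finitely many semialgebraic sets of dimension at most $K(p-1)$. Its dimension is $p(p-1)/2$, so $K\ge p/2$. □

**Proof of Theorem 5.** Suppose $p\ge(2K-1)b+2$. Split the nodes into consecutive intervals $L,C,R$ with $|C|=b$ and $|L|,|R|\ge(K-1)b+1$. Since $C$ separates $L$ from $R$, the submatrix of each $\Sigma^{(k)}$ with rows $L\cup C$ and columns $C\cup R$ has rank $b$. The same submatrix of the sum has rank at most $Kb$, while it has more than $Kb$ rows and columns. So the pooled model is a null set.

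For the other direction, we may take $p=(2K-1)b+1$, since deleting the last variable preserves the band structure. The case $K=1$ is the complete graph, so let $K\ge2$.

Call a matrix *reachable* if it lies in the closure of $\mathcal M(G_b)$. A Gaussian sequence has a reachable covariance matrix if each term is a linear combination of at most $b$ immediately preceding terms plus an independent innovation, possibly zero. Multiplying terms by constants, including zero, preserves reachability.

Split the nodes into consecutive intervals $L,M,R$ with $|M|=b-1$ and $|L|=|R|=q=(K-1)b+1$. Let $X\sim N(0,S)$. Regress $X$ on $X_M$, and apply canonical correlation analysis to the residuals in $L$ and $R$. This gives

$$X=AX_M+\sum_{l=1}^q(u_l\xi_l,\ 0,\ v_l\eta_l),$$

where $X_M$ and the $q$ scalar pairs $(\xi_l,\eta_l)$ are mutually independent. Assign $AX_M$ and one pair to the first category, and $b$ pairs to each of the others. It suffices to show that each of these $K$ parts has a reachable covariance matrix. The reachable set is closed, so we may take the coefficients in each part to be generic, apart from the fixed rows in $M$.

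In the first part, the terms in $L\cup M$ are linear functions of the $b$ variables $(X_M,\xi_1)$, and any $b$ consecutive terms form a basis of such functions. The first $b$ terms are generated by successive regression, and the later ones need no innovation. The first term in $R$ is a function of $(X_M,\xi_1)$ plus an independent innovation. The terms in $M\cup R$ are linear functions of $(X_M,\eta_1)$, and again any $b$ consecutive ones form a basis. So the remaining terms need no innovation.

Each other part has the form $(U\xi,0,V\eta)$ with $\xi,\eta\in\mathbb R^b$. After a change of basis, $\eta$ consists of the first $b$ entries of $V\eta$. Write the successive regressions

$$\eta_j=\sum_{i<j}\alpha_{ji}\eta_i+\zeta_j+\epsilon_j,\qquad1\le j\le b,$$

where $\zeta_j$ is a linear function of $\xi$, which we may take generic, and the $\epsilon_j$ are independent innovations. Consider the sequence

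$$(U\xi,\ \zeta_2,\ldots,\zeta_b,\ V\eta).$$

Any $b$ consecutive terms in $L\cup M$ form a basis of the linear functions of $\xi$. So these terms, and then $\eta_1$, satisfy a recursion of the required kind. For $2\le j\le b$, the term $\zeta_j$ stands exactly $b$ places before $\eta_j$, so $\eta_j$ satisfies one as well. Each later term is a linear combination of its $b$ predecessors. Multiplying the terms in $M$ by zero shows that this part is reachable.

Thus $\overline{\mathcal P}_K(G_b)$ contains every positive definite matrix, and $\mathcal P_K(G_b)$ contains almost every one. □

**Proof of Corollary 1.** Let $\widehat S$ be the second moment matrix of $n$ observations. The law of $\|S^{-1/2}\widehat SS^{-1/2}-I\|$ does not depend on $S$, and its $1-\alpha$ quantile $\delta_n$ tends to zero. Reject when no $S_0\in\mathcal P_K(T)$ satisfies $\|S_0^{-1/2}\widehat SS_0^{-1/2}-I\|\le\delta_n$. This test has level $\alpha$ and is consistent against every $S\notin\overline{\mathcal P}_K(T)$. Theorems 1 and 2 now give (a) and (b), since a semialgebraic set of positive measure has nonempty interior.

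For (c), the power of any test is continuous in $S$. It is at most $\alpha$ on $\mathcal P_K(T)$, which is dense by Theorem 2. □
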